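# Near-Optimal Stochastic Zeroth-order Sampling with Two-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy evaluations of a potential are needed to sample from the associated density on $\mathbb R^d$. Two points may be evaluated under the same noise, and the gradient of the noise has variance at most $\sigma^2$. For smooth, $m$-strongly convex potentials, Roy, Shen, Balasubramanian and Ghadimi reached Wasserstein error $\epsilon$ with $\tilde O(\max(1,\sigma^2)d^2/\epsilon^2)$ oracle calls, and asked for lower bounds. We show that
$$O\Big(\frac{\sigma^2}{m^{3/2}\epsilon}\Big)+\tilde O\Big(\kappa d+\frac{\sigma^2}{m}\Big)$$
calls suffice, where $\kappa$ is the condition number, and that $\Omega(\sigma^2/(m^{3/2}\epsilon)+d+\sigma^2/m)$ calls are necessary. This determines the oracle complexity up to logarithmic factors for bounded $\kappa$, and up to an absolute constant, for every $\kappa$ and $d$, once the first term dominates. The upper bound extends to densities satisfying a log-Sobolev inequality.

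## 1 Introduction

Consider sampling from
$$\pi(x)=\frac{e^{-f(x)}}{\int e^{-f(r)}\,dr},\qquad x\in\mathbb R^d .$$
When $f$ can be evaluated exactly, random walk Metropolis handles a strongly log-concave target of condition number $\kappa$ with $\tilde O(\kappa d)$ evaluations [ALPW24]. In simulation-based and large-data inference, however, often only random unbiased estimates of $f$ are available. Roy, Shen, Balasubramanian and Ghadimi [RSBG19] treated this setting by inserting estimated gradients into Langevin discretizations. In their bounds the noise level, the dimension and the accuracy multiply one another. We show that the costs of dimension and of noise only add.

### 1.1 Preliminaries

We measure the error of an output law $\varpi$ by the 2-Wasserstein distance $W_2(\varpi,\pi)$ or the total variation distance $\mathrm{TV}(\varpi,\pi)$. The notation $\tilde O$ hides logarithmic factors, and $C$ denotes absolute constants.

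**Assumption 1.1.** The potential $f$

- **A1:** is $m$-strongly convex, with $m>0$ and minimizer $x^*$;
- **A2:** has an $M$-Lipschitz gradient.

A density $q$ satisfies the log-Sobolev inequality LSI($\lambda$) if $\mathrm{Ent}_q(g^2)\le\frac2\lambda\mathbf E_q\|\nabla g\|^2$ for all smooth $g$. Condition A1 implies that $\pi$ satisfies LSI($m$).

Our analysis uses the proximal sampler [LST21] as a point of comparison. Its kernel $\Pi$, with step-size $h$, draws $y\sim\mathcal N(x,hI)$ and then draws $x'$ from
$$\pi_y(x')\propto\exp\big(-f(x')-\|x'-y\|^2/(2h)\big).$$

**Theorem 1.1** ([CCSW22, Theorem 3], Rényi order 2). *If $\pi$ satisfies LSI($\lambda$), then every probability density $p$ relative to $\pi$ satisfies*
$$\int(\Pi p)^2d\pi\le\Big(\int p^2d\pi\Big)^{1/(1+\lambda h)}.$$

### 1.2 The Zeroth-order Methodology

We use the two-point oracle of [RSBG19].

**Assumption 1.2.** A call at $(x,x')$ draws a fresh $\xi$ and returns $F(x,\xi)$ and $F(x',\xi)$. The function $F$ is jointly measurable and continuously differentiable in $x$. For every $x$,
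$$\mathbf EF(x,\xi)=f(x),\qquad \mathbf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2 .$$

We assume neither higher moments nor a Lipschitz bound on $\nabla F(\cdot,\xi)$. The constants in the assumptions are known to the algorithm. Our basic estimator targets a difference of potential values:
$$D_b(x,x')=\frac1b\sum_{i=1}^b\big(F(x',\xi_i)-F(x,\xi_i)\big).$$

*Earlier complexity bounds.* For fixed $m$ and $M$, Theorem 2.1 of [RSBG19] gives $W_2\le\epsilon$ with $\tilde O(\max(1,\sigma^2)d^2/\epsilon^2)$ calls. Their kinetic discretization has the same cost, and their randomized midpoint method improves it only for large $\epsilon$. Li and Spall [LS26] obtain $\tilde O(d/\epsilon^2)$ when the two evaluations share the same additive noise, under further bounds on the third derivative and on the gradients along the chain.

The closest recent work is by Chen, Chewi, Daskalakis and Rakhlin [CCDR26]. With stochastic *gradients* of variance $\sigma^2$, they reach total variation error $\delta$ in $\tilde O(\kappa\sqrt d\,(1+\sigma^2/(m\delta)))$ queries and prove a lower bound $\Omega(\sigma^2/(m\delta))$. Replacing each gradient by coordinate differences would cost another factor $d$. For function values with sub-Gaussian noise, their bound is $\tilde O(\kappa d)$ times the larger of one and the noise variance proxy. Ou and Wang [OW26] obtain the additive rate $\Theta(\log(1+\kappa)+\sigma^2/(m\delta))$ for stochastic gradients, with constants that depend on $d$.

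*Origins of the method.* Our algorithm has the recursive form of multilevel delayed acceptance [CF05, LDF+23]. It tests a whole trajectory through an accumulated energy, as in [NCMC11, ZCD20], and the identity behind this test is of the type due to Crooks [Cro99]. The analysis adapts the forward-backward martingale decomposition [LZ88], repeated approximate squaring of a Markov chain [RV05], and super-Poincaré inequalities [Wan00]. The step specific to this paper is to clip the correction at every level. This lets us discard inaccurate moves in operator norm, even far from equilibrium.

### 1.3 Our Contributions

1. For strongly log-concave targets and fixed $m,M$, Theorem 2.1 reduces the oracle complexity from $\tilde O(\max(1,\sigma^2)d^2/\epsilon^2)$ to $\tilde O(d+\sigma^2)+O(\sigma^2/\epsilon)$. It needs no warm start.
2. Theorem 2.2 gives a lower bound with the same three terms. For bounded condition number, this settles up to logarithms the question that closes Section 2 of [RSBG19].
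3. Theorem 3.1 proves the upper bound under a log-Sobolev inequality, without convexity.

The proofs are in the supplementary material.

## 2 Oracle Complexity Results under Strong Log-concavity

### 2.1 Zeroth-Order Multilevel Metropolis

The algorithm, which we call ZO-MM, takes an initial law $\varpi_0$, a log-Sobolev constant $\lambda\le M$, a tolerance $\delta\in(0,1]$, and a number $\Delta=2^s\ge d$ with $s\ge1$ an integer. Write $\kappa=M/\lambda$. In this section $\lambda=m$. For a sufficiently large absolute constant $C_0$, set
$$\ell=\Big\lceil C_0\log\frac{2\kappa\Delta}{\delta}\Big\rceil,\qquad \gamma=\frac1{1000\ell},\qquad J=\Big\lceil\log_2\frac{128\kappa\ell^2(\Delta+\ell)}{\gamma^2}\Big\rceil,$$
$$h=\frac{2^{-J}}\lambda,\qquad r_j=9\ell^{3/2}\sigma\sqrt{2^jh},\qquad b_j=1+\Big\lceil\frac{16r_j^2}{\gamma^2}\Big\rceil. \tag{1}$$
Let $[t]_a$ denote $t$ clipped to $[-a,a]$. A *move* from $x$ returns a point $x'$ and an estimate $w$ of $f(x')-f(x)$.

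**Move$_0(x)$** returns $(x+\sqrt{2h}Z,\,0)$, where $Z\sim\mathcal N(0,I)$.

**Move$_j(x)$**, for $1\le j\le J$, has three steps.

1. Compute $(x_1,w_1)=\text{Move}_{j-1}(x)$ and then $(x_2,w_2)=\text{Move}_{j-1}(x_1)$.
2. Let $\hat D$ be the median of $8\ell+1$ independent copies of $D_{b_j}(x,x_2)$, and put $c=[\hat D-w_1-w_2]_{3\gamma}$.
3. With probability $\min(1,e^{-c})$ return $(x_2,\,w_1+w_2+c)$. Otherwise return $(x,0)$.

Starting from $x\sim\varpi_0$, ZO-MM runs two phases and outputs the last state.

- **Phase I.** For $j=J-s+1,\dots,J$ in turn, update $x$ by Move$_j$ a total of $25\cdot2^{J-j}$ times.
- **Phase II.** Let $\delta_i=6(0.995)^i$. For each $i=0,1,\dots$ with $\delta_i>\delta/2$, compute $(x',w)=\text{Move}_J(x)$ and replace $x$ by $x'$ with probability $a(D_{n_i}(x,x')-w)$, where
$$a(t)=\frac1{1+e^{[t]_1}},\qquad n_i=b_J+\Big\lceil\frac{2\cdot10^6\sigma^2}{\lambda\delta_i}\Big\rceil .$$

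The function $a$ is a clipped form of Barker's acceptance rule [Bar65].

**Theorem 2.1.** *Let Assumptions 1.1 and 1.2 hold, and let $x_0,R$ be given with $\|x_0-x^*\|\le R$. For $\epsilon>0$ put*
$$\Lambda=\log\big(2+\kappa d+mR^2+1/(m\epsilon^2)\big).$$
*Then ZO-MM, initialized as in Section 6.1, has an output law $\varpi$ with $W_2(\varpi,\pi)\le\epsilon$. On every execution the number of oracle calls, including initialization, is at most*
$$C\,\frac{\sigma^2}{m^{3/2}\epsilon}+C\Big(\kappa d+\frac{\sigma^2}{m}\Big)\Lambda^8. \tag{2}$$

**Remark 1.** Fix $m,M$ and let $\epsilon\le1$. If $\sigma$ is of order one, the bound $d^2/\epsilon^2$ of [RSBG19] becomes $d+1/\epsilon$, up to logarithms. If each coordinate of the gradient has noise of order one, so that $\sigma^2\asymp d$, then $d^3/\epsilon^2$ becomes $d/\epsilon$.

**Remark 2.** The reason for the additive form is as follows. A level-$j$ move travels a distance of order $\sqrt{2^jhd}$, yet the variance of $D_1$ between its endpoints is typically only $\tilde O(2^jh\sigma^2)$. From one level to the next the batch size doubles and the number of tests halves. The noise therefore costs $\tilde O(\sigma^2/m)$ at each level. Only Phase II needs high precision, and there the bias of the acceptance probability is of the order of the variance of the estimate.

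### 2.2 A Matching Lower Bound

**Theorem 2.2.** *Let $M\ge m$, $0<\epsilon\le\sqrt{d/m}$ and $R\ge4\sqrt{d/m}$. Suppose a randomized adaptive algorithm makes at most $Q$ calls and achieves $W_2(\varpi,\pi)\le\epsilon$ on every instance allowed in Theorem 2.1. Then*
$$Q\ge\max\Big\{\frac{3d}8,\ \frac{\sigma^2}{128m},\ \frac{\sigma^2}{1024\,m^{3/2}\epsilon}\Big\}.$$

**Remark 3.** The techniques for this bound are known. The second term uses Assouad's method as in [DJWW15]. The third adapts the rare-reply construction of [CCDR26, Proposition 4.1] to function values and to $W_2$.

## 3 Oracle Complexity Results under Log-Sobolev Inequality

Convexity enters Theorem 2.1 only through the log-Sobolev inequality and the initialization. The general result is the following.

**Theorem 3.1.** *Let $\pi$ satisfy LSI($\lambda$) with $\lambda\le M$, and let A2 and Assumption 1.2 hold. Suppose that $\int(d\varpi_0/d\pi)^2d\pi\le e^\Delta$. Then the output law of ZO-MM satisfies*
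$$\mathrm{TV}(\varpi,\pi)\le\delta,\qquad W_2(\varpi,\pi)\le\delta/\sqrt\lambda .$$
*The number of oracle calls is at most*
$$C\Big(\frac{\sigma^2}{\lambda\delta}+\ell^7\kappa\Delta+\ell^8\frac{\sigma^2}{\lambda}\Big). \tag{3}$$

**Remark 4.** For $\Delta=\tilde O(d)$ and fixed $\lambda,M$, this gives $\tilde O(d+\sigma^2)+O(\sigma^2/\epsilon)$ calls for $W_2\le\epsilon$. Theorem 3.2 of [RSBG19] gives $\tilde O(\max(1,\sigma^2)d^3/\epsilon^4)$. Their theorem needs only a bound on the initial Kullback–Leibler divergence. Our stronger initial condition is the one used in [CCDR26].

## 4 Discussion

Under two-point feedback, the cost of finite-variance noise is independent of the dimension and the condition number, apart from logarithms in the term $\sigma^2/m$. We do not claim that the factor $\kappa$ in the term $\kappa d$ is optimal. Our constants and logarithmic powers are far from practical. The argument also relies on the two evaluations sharing their noise, so it does not give the same bound for one-point feedback.

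---

# Supplementary Material

## 5 Notations

We write $a\wedge b=\min(a,b)$, and $Z$ is always a standard Gaussian vector. For functions on $\mathbb R^d$, the norms $\|\cdot\|_1,\|\cdot\|_2$ and the inner product are taken with respect to $\pi$. The operator norm on $L^2(\pi)$ is $\|\cdot\|_{\rm op}$. For a random vector, $\|\cdot\|_{L_k}$ is the $k$-th root of the $k$-th moment of its norm.

Define
$$N(x)=F(x,\cdot)-F(0,\cdot)-f(x)+f(0),$$
viewed as an element of $L^2$ of the law of $\xi$. Denote the norm of that space by $|\cdot|_H$, and put $\rho(x,x')=|N(x')-N(x)|_H$. Then $D_b(x,x')$ is unbiased for $f(x')-f(x)$, and
$$\operatorname{Var}D_b(x,x')=\rho(x,x')^2/b,\qquad \rho(x,x')\le\sigma\|x-x'\|. \tag{4}$$
The inequality follows from Minkowski's inequality along the segment from $x$ to $x'$. In particular, $N$ takes values in a separable Hilbert space $H$.

We use four standard facts. For the first two, see [BGL14].

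- **(F1)** A density with an $\alpha$-strongly convex potential satisfies LSI($\alpha$). Multiplying it by $e^\psi$ with $\sup\psi-\inf\psi\le t$, and renormalizing, gives a density satisfying LSI($e^{-t}\alpha$).
- **(F2)** Let $q$ satisfy LSI($\alpha$). Then $\operatorname{Var}_q\psi\le\alpha^{-1}\mathbf E_q\|\nabla\psi\|^2$ and $W_2^2(\cdot,q)\le2\,\mathrm{KL}(\cdot\|q)/\alpha$. For 1-Lipschitz $\psi$, also $q(\psi>\mathbf E_q\psi+t)\le e^{-\alpha t^2/2}$.
- **(F3)** Hilbert-valued martingale differences satisfy $\|\sum_iY_i\|_{L_k}\le(k-1)(\sum_i\|Y_i\|_{L_k}^2)^{1/2}$ for $k\ge2$. This is Burkholder's square function inequality [Bur88] followed by Minkowski's inequality.
- **(F4)** Let $n$ be odd. If each of $n$ independent estimates misses an interval with probability at most $1/4$, their median misses it with probability at most $e^{-n/8}$, by Hoeffding's inequality.

## 6 Proofs for Section 2

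### 6.1 Proofs for Oracle Complexity of ZO-MM

We deduce Theorem 2.1 from Theorem 3.1, which is proved independently in Section 7. Write $\operatorname{gap}(x)=f(x)-f(x^*)$.

**Lemma 6.1.** *In the setting of Theorem 2.1, let $\zeta\in(0,1/2]$. One can compute $z$ with $\|z-x_0\|\le R$ and $\Pr(\operatorname{gap}(z)>52d)\le\zeta$, using at most $C(\kappa d+\sigma^2/m)\log^3((2+mR^2)/\zeta)$ calls.*

**Proof.** For $v$ uniform on the unit sphere, take the central difference estimator of [Sha17]:
$$\hat g=\frac d{2\nu}\big(F(x+\nu v,\xi)-F(x-\nu v,\xi)\big)v=d\big(\langle\nabla f(x),v\rangle+e_1+e_2\big)v .$$
Here $e_1$ is the Taylor remainder of $f$, so $|e_1|\le M\nu/2$, and $e_2$ is the noise, so $\mathbf E[e_2\mid v]=0$.

As a function of $v$, $e_2$ is odd and its gradient has mean square at most $\sigma^2$. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbf Ee_2^2\le\sigma^2/(d-1)$. For $d=1$, (4) gives $\mathbf Ee_2^2\le\sigma^2$. With $B=dM\nu/2$ we obtain
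$$\|\mathbf E\hat g-\nabla f(x)\|\le B,\qquad \mathbf E\|\hat g\|^2\le2d\|\nabla f(x)\|^2+2B^2+2d\sigma^2 .$$

Run stochastic gradient descent from $x_0$ with step $t=1/(4Md+\sigma^2)$, projecting onto the ball of radius $R$ about $x_0$. Choose $\nu$ so small that $4BR+2tB^2\le d$. We have
$$\langle\nabla f(x),x-x^*\rangle\ge\operatorname{gap}(x)+\tfrac m2\|x-x^*\|^2,\qquad \|\nabla f(x)\|^2\le2M\operatorname{gap}(x).$$
Expanding the square therefore gives
$$\mathbf E\|x_{i+1}-x^*\|^2\le(1-mt)\,\mathbf E\|x_i-x^*\|^2-t\,\mathbf E\operatorname{gap}(x_i)+3td .$$
Let $\bar x$ average $x_0,\dots,x_{n-1}$ with weights proportional to $(1-mt)^{-i}$, where $n=\lceil(mt)^{-1}\log(2+mR^2)\rceil$. Telescoping and convexity give
$$\mathbf E\operatorname{gap}(\bar x)\le3d+\frac{mR^2}{(1-mt)^{-n}-1}\le4d .$$

Produce $k=\lceil\log_2(2/\zeta)\rceil$ independent copies $z_i$ of $\bar x$, and let $G_i=\operatorname{gap}(z_i)$. With probability at least $1-\zeta/2$, the smallest gap $G_*$ is at most $8d$.

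By (4) and A1, $\rho(z_i,z_{i'})\le\sigma\sqrt{2/m}\,(\sqrt{G_i}+\sqrt{G_{i'}})$. Let $\hat D_{ii'}$ be the median of $O(\log(k/\zeta))$ copies of $D_b(z_{i'},z_i)$, with $b=1+\lceil8\sigma^2/m\rceil$. By Chebyshev's inequality and (F4), with probability at least $1-\zeta/2$ all pairs satisfy
$$|\hat D_{ii'}-(G_i-G_{i'})|\le\sqrt{G_i}+\sqrt{G_{i'}}\le\tfrac12(G_i+G_{i'})+1 .$$
Return the $z_i$ that minimizes the score $\max_{i'}\hat D_{ii'}$. The score of $z_i$ is at least $\frac12G_i-\frac32G_*-1$, while the best candidate has score at most $\frac32G_*+1$. The returned point therefore has gap at most $6G_*+4\le52d$. ∎

**Proof of Theorem 2.1.** Compute $z$ by Lemma 6.1, with $\zeta$ fixed below. Run ZO-MM from $\varpi_0=\mathcal N(z,I/(2M))$ with $\lambda=m$ and $\delta=1\wedge(\epsilon\sqrt m/2)$. Let $\Delta$ be the least power of two that is at least $104d+\frac d2\log(2\kappa)$.

By A2 and Young's inequality,
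$$f(x)\le f(z)+\frac{\|\nabla f(z)\|^2}{2M}+M\|x-z\|^2\le f(x^*)+2\operatorname{gap}(z)+M\|x-z\|^2 .$$
By A1, $\int e^{-f}\le e^{-f(x^*)}\int e^{-m\|x\|^2/2}dx$. Hence $d\varpi_0/d\pi\le(2\kappa)^{d/2}e^{2\operatorname{gap}(z)}$. If $\operatorname{gap}(z)\le52d$, this is at most $e^\Delta$, and Theorem 3.1 gives $W_2^2\le\epsilon^2/4$ conditionally on $z$.

Let $L$ be the deterministic number of calls to Move$_0$. The total displacement of ZO-MM is at most the sum of the lengths of its $L$ Gaussian increments. Also $\mathbf E_\pi\|x-x^*\|^2\le d/m$. So for every $z$ the conditional value of $W_2^2$ is at most $C(R^2+L^2d/m)$. Take
$$\zeta=\frac12\wedge\frac{\epsilon^2}{2C(R^2+L^2d/m)} .$$
Convexity of $W_2^2$ under mixtures gives $W_2(\varpi,\pi)\le\epsilon$.

We have $\ell=O(\Lambda)$ and $\Delta=O(d\Lambda)$, and (6) below gives $\log(1/\zeta)=O(\Lambda)$. Adding the cost of Lemma 6.1 to (3) proves (2). ∎

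### 6.2 Proofs for the Lower Bound

**Proof of Theorem 2.2.** Take $x_0=0$ and $f_\theta(x)=\frac m2\|x\|^2-m\langle\theta,x\rangle$ with $\|\theta\|\le4\sqrt{d/m}$. The target is $\mathcal N(\theta,I/m)$, so the output $X$ must satisfy
$$\mathbf E\|X-\theta\|^2\le(\epsilon+\sqrt{d/m})^2\le4d/m. \tag{5}$$

*The first term.* Use the noiseless oracle, draw $\theta$ uniformly from the sphere of radius $4\sqrt{d/m}$, and suppose $2Q<d$. Fix the algorithm's internal randomness. By Gram–Schmidt, we may assume that it observes the coordinates of $\theta$ along $2Q$ adaptively chosen orthonormal vectors.

Given $k$ observations, the remaining component of $\theta$ is uniform on a centered sphere in a space of dimension $d-k$. The next observation removes, in expectation, a fraction $1/(d-k)$ of its squared norm. The final remaining component has conditional mean zero, so
$$\mathbf E\|X-\theta\|^2\ge(1-2Q/d)\,16d/m .$$
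With (5), this gives $Q\ge3d/8$.

*The second term.* Assume $\sigma>0$. Draw $\theta$ uniformly from $\{\pm4/\sqrt m\}^d$, and let $F(x,\xi)=f_\theta(x)-\langle\xi,x\rangle$ with $\xi\sim\mathcal N(0,\sigma^2I/d)$. Call $t$ reveals exactly $\mathsf P_t(m\theta+\xi_t)$, where $\mathsf P_t$ is the orthogonal projection onto the span of the two query points.

Let $\mathbf e_i$ be the $i$-th basis vector. By the chain rule, the KL divergence between the transcript laws for $\theta$ and for $\theta$ with coordinate $i$ flipped is at most
$$\frac{32md}{\sigma^2}\,\mathbf E_\theta\sum_t\|\mathsf P_t\mathbf e_i\|^2 .$$
Since $\mathsf P_t$ has rank at most two, the average over $i$ and $\theta$ is at most $64mQ/\sigma^2$. By Pinsker's and Jensen's inequalities, the average total variation distance $\bar\tau$ is at most $\sqrt{32mQ/\sigma^2}$.

The sign of $X_i$ is wrong with average probability at least $(1-\bar\tau)/2$, and each wrong sign contributes at least $16/m$ to the squared error. Thus (5) forces $\bar\tau\ge1/2$, and hence $Q\ge\sigma^2/(128m)$.

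*The third term.* If $\epsilon\sqrt m>1/8$, it follows from the second. Otherwise put $t=8\epsilon$ and $p=m^2t^2/(\sigma^2+m^2t^2)$. Compare $f_0$, with its noiseless oracle, and $f_{t\mathbf e_1}$, with the oracle
$$F(x,\xi)=f_0(x)-\frac{mt}{p}\,\xi\,\langle\mathbf e_1,x\rangle,\qquad \xi\sim\text{Bernoulli}(p).$$
This oracle is unbiased and has gradient variance $\sigma^2$. The two executions can be coupled to agree with probability at least $1-Qp$.

The function $\sin(\sqrt m\langle\mathbf e_1,x\rangle)$ is bounded by one and is $\sqrt m$-Lipschitz. Its means under the two targets differ by $e^{-1/2}\sin(\sqrt m\,t)\ge\sqrt m\,t/2$. Therefore
$$2Qp\ge\sqrt m\,t/2-2\sqrt m\,\epsilon=2\sqrt m\,\epsilon ,$$
which gives $Q\ge\sigma^2/(64m^{3/2}\epsilon)$. ∎

## 7 Proofs for Section 3

In this section the constants $C$ do not depend on $C_0$. From (1), $s\le J$, $Mh\le1/4$ and $2^J\le C\ell^5\kappa\Delta$. Phase II has $O(\log(12/\delta))$ steps, so the number $L$ of calls to Move$_0$ is at most $C\ell2^J$. For $C_0$ large enough it follows that
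$$J\le\frac\ell{10},\qquad L\le e^{\ell/10},\qquad \beta:=2\cdot3^Je^{-\ell/2}\le\frac\gamma2\wedge\Big(\frac\delta{4000}\Big)^2. \tag{6}$$

Sections 7.1–7.4 analyze a *reference algorithm*, which differs from ZO-MM only in Move$_0$. Section 7.5 couples the two.

### 7.1 The Reference Algorithm and Time Reversal

Put
$$\psi_y(x)=[f(x)-f(y)]_{\gamma/2},\qquad q_y(x)\propto\pi_y(x)e^{\psi_y(x)} .$$
The reference Move$_0(x)$ draws $y\sim\mathcal N(x,hI)$ and $x'\sim q_y$. It returns $x'$ and
$$w=f(x')-f(x)-\psi_y(x')+\psi_y(x).$$
Since $e^{-\gamma}\le q_y/\pi_y\le e^\gamma$, its transition kernel lies between $e^{-\gamma}\Pi$ and $e^\gamma\Pi$.

To each move we attach a *record* $\omega$. It consists of the start $x$, the output $(x',w)$, two vectors $u,u^*\in H$, and a flag, *good* or *bad*. Its error is
$$S=f(x')-f(x)-w .$$
The *reversed* record $\omega^*$ exchanges $x$ with $x'$ and $u$ with $u^*$, negates $w$, and keeps the flag. Reversal thus negates $S$.

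At level $0$ every record is good, and
$$u=N(x')-\mathbf E_{q_y}N,\qquad u^*=N(x)-\mathbf E_{q_y}N .$$

At level $j\ge1$, the *proposal* is $\bar\omega=(\omega_1,\omega_2,\hat D)$, where $\omega_1,\omega_2$ are the records of the two recursive calls. It runs from the start $x$ of $\omega_1$ to the end $x'$ of $\omega_2$. Its values of $w,u,u^*,S$ are the sums of those of $\omega_1$ and $\omega_2$. Its reversal is $(\omega_2^*,\omega_1^*,-\hat D)$. The proposal is good if
$$\omega_1,\omega_2\text{ are good},\qquad |u|_H\le r_j,\qquad |u^*|_H\le r_j,\qquad |\hat D-f(x')+f(x)|\le\gamma. \tag{7}$$
This condition is invariant under reversal. The level-$j$ record is defined as follows.

- If the proposal is accepted, the record inherits its $x,x',u,u^*$ and flag, and has $w=w_1+w_2+c$.
- If it is rejected, the record has $x'=x$, $w=0$ and $u=u^*=u_1+u_2$, and is declared good.

We write $\mathbf E_x$ for expectation given the start $x$, and $\mathbf E$ for expectation with $x\sim\pi$.

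**Lemma 7.1.** *At every level, records and proposals satisfy $u-u^*=N(x')-N(x)$ and*
$$\mathbf E\,\Phi(\omega^*)=\mathbf E\big[\Phi(\omega)e^{-S}\big]\quad\text{for all measurable }\Phi\ge0. \tag{8}$$
*Good records satisfy $|S|\le\gamma$ and, for $j\ge1$, $\rho(x,x')\le2r_j$.*

**Proof.** The first identity follows by induction. Together with (7), it gives the bound on $\rho$.

At level $0$, $S=\psi_y(x')-\psi_y(x)$, so $|S|\le\gamma$. For a good proposal, induction gives $|\hat D-w_1-w_2|\le3\gamma$. The clipping is then inactive, so the accepted record has $w=\hat D$ and $|S|\le\gamma$. Rejected records have $S=0$.

We prove (8) by induction. At level $0$, the triple $(x,y,x')$ has density $\pi^Y(y)\pi_y(x)q_y(x')$, where $\pi^Y$ is the density of $y$. Exchanging $x$ and $x'$ reverses the record and multiplies this density by $e^{-S}$.

Suppose (8) holds for records of level $j-1$. For $\Phi_1,\Phi_2\ge0$, put $g_1(x)=\mathbf E_x\Phi_1(\omega^*)$ and $g_2(x)=\mathbf E_x[\Phi_2(\omega)e^{-S}]$. The Markov property and two applications of (8) give
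$$\begin{aligned}\mathbf E[\Phi_1(\omega_2^*)\Phi_2(\omega_1^*)]&=\mathbf E[\Phi_2(\omega^*)g_1(x')]=\int g_1g_2\,d\pi\\&=\mathbf E[\Phi_1(\omega)e^{-S}g_2(x')]=\mathbf E[\Phi_1(\omega_1)\Phi_2(\omega_2)e^{-S_1-S_2}].\end{aligned}$$
Product functions determine a measure, so the identity holds for all nonnegative functions of $(\omega_1,\omega_2)$. Exchanging the endpoints turns the law of $\hat D$ into that of $-\hat D$. Hence (8) holds for proposals of level $j$.

Let $\omega$ be the record produced by accepting $\bar\omega$. Reversing $\bar\omega$ reverses $\omega$ and negates $c$, and $S(\omega)=S(\bar\omega)-c$. Therefore
$$\mathbf E[\Phi(\omega^*)(1\wedge e^{-c})]=\mathbf E[\Phi(\omega)(1\wedge e^{c})e^{-S(\bar\omega)}]=\mathbf E[\Phi(\omega)(1\wedge e^{-c})e^{-S(\omega)}].$$
Rejected records have $\omega^*=\omega$ and $S=0$, so they contribute equally to both sides of (8). ∎

### 7.2 Bad Moves Have Small Operator Norm

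**Lemma 7.2.** *For any fixed start $x$ and any $k\ge2$, a record or proposal of level $j$ satisfies $\|u\|_{L_k}\le3k^{3/2}\sigma\sqrt{2^jh}$. In particular, $\Pr_x(|u|_H>r_j)\le e^{-\ell}$.*

**Proof.** The potential of $\pi_y$ is $(1/h-M)$-strongly convex, so $q_y$ satisfies LSI($1/(2h)$) by (F1). Let $Y=N(x')-\mathbf E_{q_y}N$ with $x'\sim q_y$. Apply the variance inequality in (F2) to $F(\cdot,\xi)-f$ and average over $\xi$. This shows that $|Y|_H$ has second moment at most $2h\sigma^2$.

By (4), $|Y|_H$ is a $\sigma$-Lipschitz function of $x'$. Thus (F2) gives $\Pr(|Y|_H>\sigma\sqrt{2h}(1+t))\le e^{-t^2/2}$, and so
$$\|Y\|_{L_k}\le\sigma\sqrt{2h}\,(1+\sqrt k)\le3\sigma\sqrt{hk}.$$

Whatever is accepted or rejected, $u$ is the sum of these variables over all $2^j$ calls to Move$_0$. In order of execution they are martingale differences, so (F3) proves the moment bound. Markov's inequality with $k=\ell$ gives the tail bound. ∎

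For a bounded weight $W$ on the records or proposals of a given level, define $T[W]$ by
$$\langle T[W]g,\tilde g\rangle=\mathbf E[g(x)\tilde g(x')W].$$
By (8), the law of $x'$ is absolutely continuous with respect to $\pi$, so the right side does not depend on the version of $\tilde g$. Let $T_j=T[1]$ for records of level $j$. It maps the density of the start, relative to $\pi$, to the density of the output.

Suppose $W\ge0$ vanishes unless $|S|\le t$. Cauchy–Schwarz bounds the form by $(\mathbf E[g(x)^2W]\,\mathbf E[\tilde g(x')^2W])^{1/2}$. Applying (8) to the second factor gives
$$\|T[W]\|_{\rm op}\le e^{t/2}\Big(\sup_x\mathbf E_xW(\omega)\cdot\sup_x\mathbf E_xW(\omega^*)\Big)^{1/2}. \tag{9}$$
In particular, $\|T[\mathbf 1_{\rm good}]\|_{\rm op}\le e^{\gamma/2}$ for records.

**Lemma 7.3.** *For records of each level $j\le J$, we have $\beta_j:=\|T[\mathbf 1_{\rm bad}]\|_{\rm op}\le\beta$.*

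**Proof.** We show by induction that $\beta_j\le2(3^j-1)e^{-\ell/2}$, starting from $\beta_0=0$. A bad record comes from an accepted bad proposal with the same endpoints. It therefore suffices to bound the operator of bad proposals.

By the Markov property, proposals in which $\omega_1$ or $\omega_2$ is bad contribute at most $2e^{\gamma/2}\beta_{j-1}+\beta_{j-1}^2\le3\beta_{j-1}$.

Every other bad proposal has $|S|\le2\gamma$ and lies in one of three events:

1. $|u|_H>r_j$;
2. $|u^*|_H>r_j$;
3. $\rho(x,x')\le2r_j$ and $|\hat D-f(x')+f(x)|>\gamma$.

From any start, the first event has probability at most $e^{-\ell}$ by Lemma 7.2. The second is the reversal of the first. The third has probability at most $e^{-\ell}$ by (4), Chebyshev's inequality, the choice of $b_j$, and (F4). By (9), each contributes at most $e^\gamma e^{-\ell/2}$. Hence $\beta_j\le3\beta_{j-1}+4e^{-\ell/2}$, which closes the induction. ∎

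### 7.3 Contraction at Every Level

For records of level $j$, put
$$V=\mathbf 1_{\rm good}(1\wedge e^{-S}),\qquad A_j=T[V],\qquad \eta_j(x)=\mathbf E_x[\mathbf 1_{\rm good}-V],\qquad k_j(x)=\Pr\nolimits_x(\text{bad}).$$
Since $V(\omega^*)e^{-S}=V(\omega)$, (8) shows that $A_j$ is self-adjoint. Also $0\le\eta_j\le\gamma$.

Let $P_j=A_j+\eta_j$, where $\eta_j$ acts by multiplication. This is a symmetric sub-Markov kernel with $P_j1=1-k_j$, and hence a contraction on $L^1(\pi)$ and on $L^2(\pi)$. Any symmetric sub-Markov kernel $P$ satisfies
$$\langle g,(I-P)g\rangle=\frac12\iint(g(x')-g(x))^2\,\pi(dx)P(x,dx')+\int g^2(1-P1)\,d\pi. \tag{10}$$
In particular,
$$\mathcal E_j(g):=\langle g,(I-P_j)g\rangle=\tfrac12\mathbf E[(g(x')-g(x))^2V]+\mathbf E[g(x)^2\mathbf 1_{\rm bad}]. \tag{11}$$

**Lemma 7.4.** *We have $\|T_j-P_j\|_{\rm op}\le3\gamma$ and $P_j\succeq-14\gamma I$.*

**Proof.** Write $T_j-P_j=T[\mathbf 1_{\rm bad}]+T[\mathbf 1_{\rm good}-V]-\eta_j$. Its norm is at most $\beta+\gamma e^{\gamma/2}+\gamma\le3\gamma$.

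The kernel $\Pi$ is positive semidefinite, because $\langle g,\Pi g\rangle=\mathbf E[(\mathbf E_{\pi_y}g)^2]$. Since $\|T_0-\Pi\|_{\rm op}\le e^\gamma-1\le2\gamma$, we get $P_0\succeq-5\gamma I$.

For $j\ge1$, every proposal is rejected with probability at most $3\gamma$, and staying at $x$ contributes a nonnegative term to $\langle g,T_jg\rangle$. Hence
$$\langle g,T_jg\rangle\ge\langle g,T_{j-1}^2g\rangle-3\gamma\|T_{j-1}\|_{\rm op}^2\|g\|_2^2\ge\langle g,P_{j-1}^2g\rangle-11\gamma\|g\|_2^2 .$$
Here we used $\|T_{j-1}\|_{\rm op}\le1+3\gamma$ and $\|T_{j-1}^2-P_{j-1}^2\|_{\rm op}\le7\gamma$. The second claim now follows from the first. ∎

The next lemma says that one move of level $j$ mixes almost as well as two moves of level $j-1$.

**Lemma 7.5.** *For $j\ge1$ and nonnegative $g\in L^2(\pi)$,*
$$\mathcal E_j(g)\ge(1-8\gamma)\big(\|g\|_2^2-\|P_{j-1}g\|_2^2\big).$$

**Proof.** Drop the index $j-1$ from $P,A,\eta,k$, and let $\mathcal I=\langle g,(I-P^2)g\rangle$. Apply (10) to $P^2$, using
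$$P^2=A^2+A\eta+\eta A+\eta^2,\qquad 1-P^21=k+Ak+\eta k .$$
The terms containing $\eta$ contribute at most $2\gamma\mathcal E_{j-1}(g)$. This is at most $4\gamma\mathcal I$, because $P\succeq-I/2$. Also $(k+Ak)(x)$ is at most the probability, from $x$, that $\omega_1$ or $\omega_2$ is bad. With expectations over proposals of level $j$, and $V_i=V(\omega_i)$, we obtain
$$(1-4\gamma)\mathcal I\le\tfrac12\mathbf E[(g(x')-g(x))^2V_1V_2]+\mathbf E[g(x)^2;\ \omega_1\text{ or }\omega_2\text{ bad}].$$

By (8), the law of proposals weighted by $V_1V_2\mathbf 1_{\bar\omega\text{ bad}}$ is invariant under reversal. Since $(g(x')-g(x))^2\le g(x)^2+g(x')^2$ for $g\ge0$, bad proposals contribute at most
$$\mathbf E[g(x)^2;\ \omega_1,\omega_2\text{ good},\ \bar\omega\text{ bad}]$$
to the first term. Consequently,
$$(1-4\gamma)\mathcal I\le\tfrac12\mathbf E[(g(x')-g(x))^2;\ \bar\omega\text{ good}]+\mathbf E[g(x)^2;\ \bar\omega\text{ bad}].$$

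Because of the clipping, every proposal, good or bad, is accepted with probability at least $e^{-3\gamma}$. Good records have $V\ge e^{-\gamma}$. By (11), the right side is at most $e^{4\gamma}\mathcal E_j(g)$. ∎

**Lemma 7.6.** *Let $K_j=\exp(2^{J-j}-1)$. For $0\le j\le J$, nonnegative $g\in L^2(\pi)$ and probability densities $p\in L^2(\pi)$,*
$$\mathcal E_j(g)\ge\tfrac16\big(\|g\|_2^2-K_j\|g\|_1^2\big),\qquad \|T_jp\|_2\le0.9\|p\|_2+\tfrac12\sqrt{K_j}. \tag{12}$$

**Proof.** Fix $K\ge1$. Say that level $i$ has *rate* $\mu$ if
$$\mathcal E_i(g)\ge\mu\big(\|g\|_2^2-K\|g\|_1^2\big)\quad\text{for all }g\ge0 .$$
Since $\mathcal E_i\ge0$, any smaller nonnegative number is then also a rate.

*Level zero.* Normalize $\|g\|_1=1$, and put $z=\|g\|_2^2\ge1$ and $t=\lambda h/4$. Theorem 1.1 and Cauchy–Schwarz give $\langle g,(I-\Pi)g\rangle\ge z-z^{1-t}$. This function of $z$ is convex and nonnegative on $[1,\infty)$, and its derivative at $K$ is at least $1-(eK)^{-t}$. By (11) and the comparison of kernels, $\mathcal E_0(g)\ge e^{-2\gamma}\langle g,(I-\Pi)g\rangle$. So level $0$ has rate $\mu_0=e^{-2\gamma}(1-(eK)^{-t})$, and
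$$\frac1{\mu_0}\le e^{2\gamma}\Big(1+\frac{4\cdot2^J}{\log(eK)}\Big).$$

*Squaring.* Suppose level $i$ has rate $\mu$, and put $\mathcal I=\|g\|_2^2-\|P_ig\|_2^2$. For $v\in[-14\gamma,1]$,
$$1-v^2\ge(1-28\gamma)(1-v)(1+v^2).$$
The spectral theorem, Lemma 7.4 and $\|P_ig\|_1\le\|g\|_1$ therefore give
$$\mathcal I\ge(1-28\gamma)\big(\mathcal E_i(g)+\mathcal E_i(P_ig)\big)\ge(1-28\gamma)\mu\big(2\|g\|_2^2-\mathcal I-2K\|g\|_1^2\big).$$
Rearranging, and using $\mathcal I\ge0$,
$$\|g\|_2^2-\|P_ig\|_2^2\ge(1-28\gamma)\frac{2\mu}{1+\mu}\big(\|g\|_2^2-K\|g\|_1^2\big). \tag{13}$$

*Iteration.* Put $\Gamma=(1-36\gamma)^{-1}$. By (13) and Lemma 7.5, the recursion $1/\mu_{i+1}=\Gamma(1+1/\mu_i)/2$ defines valid rates. Induction gives
$$\frac1{\mu_i}\le\Gamma^i\Big(1+2^{-i}\Big(\frac1{\mu_0}-1\Big)\Big)\le e^{2\gamma}\Gamma^J\Big(1+\frac{4\cdot2^{J-i}}{\log(eK)}\Big).$$
For $i=j$ and $K=K_j$, this is at most $5e^{2\gamma}\Gamma^J\le6$. This proves the first claim.

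Now (13) with $\mu=1/6$ gives $\|P_jp\|_2^2\le\frac34\|p\|_2^2+\frac14K_j$. The second claim follows from $\|T_j-P_j\|_{\rm op}\le3\gamma$. ∎

### 7.4 The Two Phases

**Lemma 7.7.** *The output of the reference algorithm has a density $p$ relative to $\pi$ with $\|p-1\|_2\le\delta/2$. The start of each call to Move$_0$ has a density of $L^2(\pi)$ norm at most $8e^{\Delta/2}$.*

**Proof.** *Phase I.* Initially $\|p\|_2\le e^{\Delta/2}\le6\sqrt{K_{J-s}}$. Suppose stage $j$ begins with $\|p\|_2\le6\sqrt{K_{j-1}}$. By (12), this bound persists during the stage, and at its end
$$\|p\|_2\le0.9^{25\cdot2^{J-j}}\cdot6\sqrt{K_{j-1}}+5\sqrt{K_j}\le6\sqrt{K_j}.$$
Since $K_J=1$, Phase I ends with $\|p-1\|_2\le\|p\|_2\le6=\delta_0$.

*Phase II.* The function $a$ takes values in $[1/4,3/4]$ and is $1/4$-Lipschitz. For $|S|\le1/2$ and all real $t$,
$$|a(t)-a(S)-a'(S)(t-S)|\le(t-S)^2. \tag{14}$$
This follows from Taylor's theorem when $|t-S|\le1/2$, and from the Lipschitz bound otherwise.

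Consider step $i$. Let $\bar a$ be its acceptance probability conditional on the level-$J$ record, and put $\Xi=\mathbf 1_{\rm good}(\bar a-a(S))$. Given the record, $D_{n_i}(x,x')-w$ has mean $S$ and variance $\rho(x,x')^2/n_i$. By (14) and Lemma 7.1,
$$|\Xi|\le\mathbf 1_{\rm good}\,\rho(x,x')^2/n_i\le\gamma^2/4 .$$
The step acts on densities by $U=U_0+T[\mathbf 1_{\rm bad}\bar a]+U_1$, where
$$U_0=T[\mathbf 1_{\rm good}a(S)]+\mathbf E_x[1-\mathbf 1_{\rm good}a(S)-\mathbf 1_{\rm bad}\bar a],\qquad U_1=T[\Xi]-\mathbf E_x\Xi .$$
The terms $\mathbf E_x[\cdot]$ act by multiplication.

We first bound $U_0$. On good records, $a(-S)e^{-S}=a(S)$. So $U_0$ is symmetric and sub-Markov, with $1-U_01=\mathbf E_x[\mathbf 1_{\rm bad}\bar a]$. It holds in place with probability at least $1/4$, so $U_0\succeq-I/2$. By (10) and (11), its Dirichlet form is at least $\mathcal E_J/4$. Put $\chi=\|p-1\|_2$ and suppose $\chi\le6$. Then (12) gives
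$$\|p\|_2^2-\|U_0p\|_2^2\ge\tfrac18\mathcal E_J(p)\ge\chi^2/48 .$$
By Lemma 7.3, $1-\langle U_0p,1\rangle\le\beta\|p\|_2\le7\beta$. Hence
$$\|U_0p-1\|_2^2\le\tfrac{47}{48}\chi^2+14\beta .$$

Next we bound $U_1$. By (9), $\|U_1\|_{\rm op}\le\gamma^2$. Lemma 7.2 gives $\|u\|_{L_4}\le24\sigma/\sqrt\lambda$, and (8) gives $\mathbf E[|u^*|_H^4\mathbf 1_{\rm good}]\le e^\gamma\mathbf E|u|_H^4$. Since $\rho\le|u|_H+|u^*|_H$, we have $\|\rho\mathbf 1_{\rm good}\|_{L_4}\le49\sigma/\sqrt\lambda$. For $\|g\|_2=1$ it follows that
$$|\langle U_11,g\rangle|=|\mathbf E[(g(x')-g(x))\Xi]|\le(1+e^{\gamma/2})\|\Xi\|_{L_2}\le\frac{5000\,\sigma^2}{\lambda n_i}\le0.0025\,\delta_i .$$

Combining these bounds with (6) and $\delta_i>\delta/2$ gives
$$\|Up-1\|_2\le\Big(\sqrt{\tfrac{47}{48}}+\gamma^2\Big)\chi+\sqrt{14\beta}+7\beta+0.0025\,\delta_i\le0.99\chi+0.005\,\delta_i .$$
Thus $\chi\le\delta_i$ before step $i$ implies $\chi\le\delta_{i+1}$ after it. This proves the first claim.

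*Intermediate states.* We have shown that each move called directly by Phase I or II starts from a density of norm at most $7e^{\Delta/2}$. Within such a move, the start of a given call to Move$_0$ is reached by at most $J$ completed moves of lower levels, one for each time the recursion enters its second call. Each multiplies the norm by at most $1+3\gamma$. Since $7(1+3\gamma)^J\le8$, the second claim follows. ∎

### 7.5 Coupling with ZO-MM

**Lemma 7.8.** *ZO-MM and the reference algorithm can be coupled so that their outputs differ with probability at most $24Le^{-\ell}$.*

**Proof.** We first recall that the score is sub-Gaussian [Neg22]. By A2,
$$e^{-f(x)+\langle v,\nabla f(x)\rangle}\le e^{-f(x-v)+M\|v\|^2/2}.$$
Integrate over $x$, and then average over $v=Z/\sqrt{2M}$. This gives
$$\mathbf E_\pi e^{\|\nabla f\|^2/(4M)}\le\mathbf Ee^{\|Z\|^2/4}=2^{d/2}.$$
With $G^2=32M(\Delta+\ell)$, Markov's inequality and $\Delta\ge d$ yield
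$$\pi(\|\nabla f\|>G/2)\le e^{-\Delta-2\ell},\qquad \Pr(\sqrt M\|Z\|>G/2)\le e^{-\ell}. \tag{15}$$

Next, fix any $y$ with $\|\nabla f(y)\|\le G$, and put $Y=f(y+\sqrt hZ)-f(y)$. Then
$$|Y|\le\sqrt h\,|\langle\nabla f(y),Z\rangle|+Mh\|Z\|^2/2 .$$
For $\tau=2\ell/\gamma$, (1) gives $\tau^2hG^2\le1$ and $\tau Mhd\le1/4$. By Cauchy–Schwarz,
$$\mathbf Ee^{\tau|Y|}\le\big(2e^{2\tau^2hG^2}\big)^{1/2}(1-2\tau Mh)^{-d/4}\le2^{3/4}e .$$
Therefore
$$\mathbf E\big[e^{|Y|};\ |Y|>\gamma/2\big]\le e^{-(\tau-1)\gamma/2}\,2^{3/4}e\le5e^{-\ell}. \tag{16}$$

On the set $E_y=\{x':|f(x')-f(y)|\le\gamma/2\}$, the density $q_y$ equals that of $\mathcal N(y,hI)$ divided by a normalizing constant. By (16), this constant is at most $1+5e^{-\ell}$, and $E_y$ has Gaussian measure at least $1-5e^{-\ell}$. The two laws can thus be coupled to give the same point of $E_y$ with probability at least $1-10e^{-\ell}$.

The actual Move$_0$ can be realized by drawing $y\sim\mathcal N(x,hI)$ and then $x'\sim\mathcal N(y,hI)$. Suppose both versions start from the same $x$, with $\|\nabla f(x)\|\le G/2$, and give them the same $y$. By (15), and by (16) applied at $x$, we have $\|\nabla f(y)\|\le G$ and $x\in E_y$ except with probability $6e^{-\ell}$. If they also draw the same $x'\in E_y$, neither value of $\psi_y$ is clipped, and both return $(x',0)$. So they disagree with probability at most $16e^{-\ell}$.

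Run both algorithms with shared randomness until they first disagree. By Lemma 7.7, (15) and Cauchy–Schwarz, a given call to Move$_0$ in the reference algorithm starts with $\|\nabla f(x)\|>G/2$ with probability at most $8e^{-\ell}$. A union bound over the $L$ calls finishes the proof. ∎

**Proof of Theorem 3.1.** Let $X$ and $\tilde X$ be the coupled outputs of ZO-MM and the reference algorithm. Lemmas 7.7 and 7.8 give
$$\mathrm{TV}(\varpi,\pi)\le\delta/4+24Le^{-\ell}\le\delta .$$

The KL divergence of the law of $\tilde X$ from $\pi$ is at most $\|p-1\|_2^2\le\delta^2/4$. By (F2), we can extend the coupling by $Y\sim\pi$ with $\mathbf E\|\tilde X-Y\|^2\le\delta^2/(2\lambda)$.

Let $\bar y$ be the mean of $\pi$. By (F2), the set $\{x:\|x-\bar y\|>\sqrt{d/\lambda}+t\}$ has $\pi$-measure at most $e^{-\lambda t^2/2}$. By Cauchy–Schwarz, it has $\varpi_0$-measure at most $e^{\Delta/2-\lambda t^2/4}$. The displacement of ZO-MM is at most the sum of the lengths of its $L$ Gaussian increments. Together these give $\|X-Y\|_{L_4}\le CL\sqrt{\Delta/\lambda}$. Hence, by (6) and for $C_0$ large enough,
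$$\mathbf E\|X-Y\|^2\le\frac{\delta^2}{2\lambda}+(24Le^{-\ell})^{1/2}\,\frac{CL^2\Delta}{\lambda}\le\frac{\delta^2}{2\lambda}+\frac{Ce^{-\ell/4}\Delta}{\lambda}\le\frac{\delta^2}\lambda .$$

It remains to count oracle calls. Since $b_i\le2+C\ell^52^{i-J}\sigma^2/\lambda$, one execution of Move$_j$ makes
$$\sum_{i=1}^j2^{j-i}(8\ell+1)b_i\le C\,2^{j-J}\Big(\ell\,2^J+\frac{\ell^7\sigma^2}{\lambda}\Big)$$
calls. The moves in each stage of Phase I, and the move in each step of Phase II, therefore cost at most $C(\ell^6\kappa\Delta+\ell^7\sigma^2/\lambda)$. There are $O(\ell)$ stages and steps.

Finally, $\sum_i1/\delta_i\le400/\delta$ over the steps of Phase II. Its acceptance tests thus cost $\sum_in_i\le C\ell\,b_J+C\sigma^2/(\lambda\delta)$. Adding these contributions gives (3). ∎
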